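# Learning to Bid in Meshed Grids: Minimax Regret under Loop Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the European Frequency Containment Reserve (FCR) market, a provider located in one country can ignore the grid, because the coupled clearing reduces to one uniform-price auction. We ask how hard learning to bid becomes when national transfer limits are replaced by the line limits of a meshed network. For a provider active in $d$ zones of a grid with $k$ limited lines, we obtain regret $\tilde O(T^{(\rho+1)/(\rho+2)})$, where $\rho=\min(d,k+1)$, using only the provider's own prices and allocations. The exponent $(d+1)/(d+2)$ is optimal on almost every grid with $k\ge d$ lines and at least $2d+1$ zones, even if opposing offers are i.i.d. and all prices and flows are published. Publishing every accepted offer does not remove this curse of dimensionality: on $d$ triangles sharing a vertex, the regret remains $\Omega(T^{1-1/d})$. On a single triangle it is $\tilde\Theta(T^{2/3})$ for a provider in one zone, although the same feedback yields $\tilde O(\sqrt T)$ in an isolated auction. If rejected offers are published too, the regret is $\tilde O(\sqrt T)$ on every grid.

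## 1 Introduction

Coupled electricity markets clear several zones together and pay one price in each. In the FCR market, the coupling consists of a limit on the net export of each country. Potfer, Wan and Gruet (2026) show that a provider in one country then faces an ordinary uniform-price auction, to which existing learning algorithms apply.

Physical networks impose different constraints. Power spreads over all available paths, so a line limit bounds a weighted sum of the exports of many zones. Such *flow-based* constraints are used in day-ahead markets and underlie proposed cross-zonal reserve markets (Madani, Ruan and Papavasiliou, 2026). They create loop flows, under which an offer in one zone may be acceptable only together with an offer in another.

This paper asks how the grid affects the rate at which a provider can learn to bid, and what the operator must publish to keep that rate fast. On a typical meshed grid, the optimal regret exponent turns out to depend on the number of zones in which the provider bids. It does not depend on the number of units, and publishing the market outcome does not improve it.

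### 1.1 Literature review

Learning in a single uniform-price auction was studied by Brânzei et al. (2023) and Potfer et al. (2024). With $K$ units, the latter obtain regret $\tilde O(K^{4/3}T^{2/3})$ under bandit feedback, and $\tilde O(K^{5/2}\sqrt T)$ when all accepted bids are revealed. Potfer, Wan and Gruet (2026) carry this approach to the FCR market and prove best-of-both-worlds guarantees for a fixed set of prices. They suggest multi-country providers as future work and do not consider loop flows. Karaca et al. (2020) allow general network constraints, but compete with a given finite set of bids. We know of no minimax rate over the full bid space of a flow-based market.

The exponent $(d+1)/(d+2)$ is familiar from Lipschitz bandits (Kleinberg, Slivkins and Upfal, 2008). Exponents tending to one also arise in online contract design (Zhu et al., 2023; Ai, Simchi-Levi and Zhong, 2026). Those lower bounds let the environment modify a multivariate function near one point. Here the grid is fixed and known, and the environment only chooses one monotone curve per zone. Modifying a curve near one price typically affects a whole hypersurface of bids, and published prices and flows reveal a point on every curve.

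We borrow several ideas:

- Flat-revenue instances come from Kleinberg and Leighton (2003).
- Discounting prices before rounding them is usually attributed to Nisan (see Balcan et al., 2008).
- Our sensitivity analysis uses the decompositions of Rockafellar (1969), in the manner of Cook et al. (1986).
- Hiding a signal in the parity of random bits is folklore.
- The triangle construction is a quantitative form of the non-identifiability of competing risks (Tsiatis, 1975).

### 1.2 Our contributions

We prove three results: (i) a regret bound valid on every grid, (ii) a matching lower bound on each grid satisfying an explicit rank condition, and (iii) lower bounds that survive the publication of accepted offers.

| Feedback | Upper bound, any grid | Lower bound |
|---|---|---|
| Own prices and allocations | $\tilde O(T^{(d+1)/(d+2)})$ | $\Omega(T^{(d+1)/(d+2)})$ on meshed grids |
| All prices and flows | same | same |
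| Also all accepted offers | same | $\Omega(T^{1-1/d})$, and $\Omega(T^{2/3})$ if $d=1$, on positively meshed grids |
| All offers | $\tilde O(\sqrt T)$ | |

Section 2 describes the market and defines meshed grids. Section 3 presents the learning problem and the algorithm. Section 4 gives the lower bounds, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Market Modelling and Meshed Grids

Let $\mathcal S$ be a set of $m$ zones. A *grid* consists of a matrix $A\in\mathbb R^{k\times\mathcal S}$, whose rows $A_\ell$ represent the limited lines, and capacities $\kappa_\ell>0$. The feasible net exports are
$$\mathcal Y=\{y\in\mathbb R^{\mathcal S}:\ \mathbf 1\cdot y=0,\ |A_\ell y|\le\kappa_\ell\text{ for all }\ell\}.$$
The FCR transfer limits correspond to $A=\mathrm{Id}$.

**Bidding.** One provider, the *principal*, owns $K$ units in each zone of a set $H\subset\mathcal S$ of $d\ge1$ *home zones*. It submits one price per unit, $0\le b_{i,1}\le\dots\le b_{i,K}\le1$ for $i\in H$. We write $B$ for the set of these bids and $n=dK$. Offers may be partially accepted, since the vertices of $\mathcal Y$ need not be integral.

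The rest of zone $s$ is described by a bounded non-decreasing function $\beta_s:[0,1]\to\mathbb R$. It gives the opposing supply at each price minus the local demand. Set $\beta_s[p]=[\beta_s(p-),\beta_s(p+)]$, with $\beta_s(0-)=-\infty$ and $\beta_s(1+)=+\infty$. Thus any surplus is discarded at price $0$, and any shortage is covered at price $1$.

### 2.1 Clearing the market

Let $\underline x_i(\mathbf b,p_i)$ and $\bar x_i(\mathbf b,p_i)$ count the bids in zone $i$ that are $<p_i$ and $\le p_i$, respectively. A *clearing* consists of allocations $x\in\mathbb R^H$, extended by zero outside $H$, exports $y\in\mathcal Y$ and prices $p\in[0,1]^{\mathcal S}$ such that
$$\underline x_i(\mathbf b,p_i)\le x_i\le\bar x_i(\mathbf b,p_i)\quad(i\in H),\tag{1}$$
$$y_s-x_s\in\beta_s[p_s]\quad(s\in\mathcal S),\tag{2}$$
$$y\text{ minimizes }p\cdot y\text{ over }\mathcal Y.\tag{3}$$
For $A=\mathrm{Id}$, condition (3) is the FCR rule: unsaturated countries share a price, saturated exporters are weakly cheaper, and saturated importers are weakly dearer.

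The operator selects the clearing price vector of least Euclidean norm. This is the lowest one whenever a lowest one exists. It then selects $(x,y)$ from the set of quantities clearing with $p$, by a fixed, known, measurable rule that depends only on $p$ and that set. We call the result the *outcome*.

### 2.2 Utility of the principal

The principal knows its marginal costs $0\le c_{i,1}\le\dots\le c_{i,K}\le1$. Let $C_i(x_i)$ be the cost of supplying $x_i$ from the cheapest units of zone $i$. The utility is
$$u(\mathbf b,\boldsymbol\beta)=\sum_{i\in H}\big(p_ix_i-C_i(x_i)\big)\in[-n,n].$$

### 2.3 Meshed grids

A non-empty face $F$ of $\mathcal Y$ is a congestion pattern. Its *price space* $\mathcal P_F$ consists of the vectors $p$ for which $p\cdot y$ is constant on $F$. It is spanned by $\mathbf 1$ and the rows saturated on $F$. A set $J$ of zones is a *basis* for $F$ if $p\mapsto p_J$ is a bijection from $\mathcal P_F$ to $\mathbb R^J$.

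**Definition 1.** The grid is *meshed around $H$* if there are a face $F$ and a set $I\subset\mathcal S\setminus H$ of $d+1$ zones such that $I$ is a basis and $H\cup\{s\}$ is a basis for every $s\in I$.

In that case the vectors of $\mathcal P_F$ vanishing on $H$ form a line $\mathbb Rh$, and $h_s\ne0$ for $s\in I$. The grid is *positively meshed* if one can take $h_s>0$ for all $s\in I$.

In words, the home prices leave one degree of freedom, which moves every price in $I$. This never happens for $A=\mathrm{Id}$, where the zones of $I$ would share one price and could not form a basis. With loop flows it is the typical situation.

**Proposition 1.** *Let $m\ge2d+1$.*

*(a) If $k\ge d$, then for Lebesgue-almost every $A$ and all capacities, the grid is meshed around every set of $d$ zones.*

*(b) Let $A$ come from the DC power flow equations on a graph. Suppose that the limited lines are $d$ edges $ii'$, $i\in H$, whose endpoints $i'$ are distinct and outside $H$. Suppose that deleting $H$ leaves the graph connected, and so does deleting the zones $i'$. Then the grid is meshed around $H$ for almost all susceptances.*

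*(c) Take $d$ triangles $\{0,i,i'\}$ sharing only the zone $0$, with equal susceptances and limited lines $ii'$. This grid is positively meshed around the zones $i$.*

## 3 Online Learning

### 3.1 Setting and notations

In round $t\le T$, the principal submits $\mathbf b^t$ against curves $\boldsymbol\beta^t$. The grid is fixed and known. Constants, including those hidden in $O$ and $\Omega$, depend only on the grid, $H$ and $K$.

**Feedback.** We consider four increasingly informative models.

- *Bandit:* the principal sees $x$ and $p_H$.
- *Public outcome:* it sees $(x,y,p)$, and hence all line flows $Ay$.
- *Accepted offers:* it also sees each $\beta_s$ on $[0,p_s)$.
- *Full information:* it sees $\boldsymbol\beta$.

**Opposing bids and regret.** For an arbitrary fixed sequence of curves, the regret is
$$R_T=\sup_{\mathbf b\in B}\mathbb E\sum_{t=1}^T\big(u(\mathbf b,\boldsymbol\beta^t)-u(\mathbf b^t,\boldsymbol\beta^t)\big).$$
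For i.i.d. curves, the same formula defines the pseudo-regret $\tilde R_T$. A lower bound on $\tilde R_T$ implies the same bound on $R_T$ for some sequence.

### 3.2 Proposed algorithm

Let $B_N$ be the set of bids with coordinates in $\{0,1/N,\dots,1\}$. Define
$$E(\mathbf b,p)=\{\mathbf b'\in B_N:\ \underline x_i(\mathbf b',p_i)=\underline x_i(\mathbf b,p_i),\ \bar x_i(\mathbf b',p_i)=\bar x_i(\mathbf b,p_i)\text{ for all }i\in H\}.$$
We use exponential weights and share each observation across this set. This extends the grouping of bids by outcome in Potfer et al. (2024).

**Algorithm 1** (parameters $N$ and $\alpha$). Let $\pi^1$ be uniform on $B_N$. In round $t$:

1. Draw $\mathbf b^t\sim\pi^t$ and observe the bandit feedback.
2. Compute $E^t=E(\mathbf b^t,p^t)$ and the loss $L^t=(n-u(\mathbf b^t,\boldsymbol\beta^t))/(2n)$.
3. Set $\hat L^t(\mathbf b)=L^t\,\mathbb 1\{\mathbf b\in E^t\}/\pi^t(E^t)$ and $\pi^{t+1}(\mathbf b)\propto\pi^t(\mathbf b)e^{-\alpha\hat L^t(\mathbf b)}$.

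**Theorem 1.** *Let $\rho=\min(d,k+1)$. On every grid and for all costs, Algorithm 1 with suitable parameters satisfies*
$$R_T=O\big(T^{(\rho+1)/(\rho+2)}(\log T)^{1/(\rho+2)}\big).$$
*Under full information, regret $O(\sqrt{T\log T})$ is achievable.*

For example, a single limited line gives regret $\tilde O(T^{3/4})$, whatever the number of home zones.

*Proof sketch.* Prices are Lipschitz in the bids, uniformly in $\boldsymbol\beta$. Allocations can jump, but every jump decomposes along finitely many directions determined by the grid. We round a bid so that none of the jumps triggered is harmful, which costs $O(1/N)$. In each round, the sets $E$ partition $B_N$ into $O(N^\rho)$ classes on which the outcome is constant. See Appendices A.1 and A.2.

## 4 Lower Bounds

### 4.1 Public prices and flows

**Theorem 2.** *Fix a grid meshed around $H$ and any $K\ge1$. There are costs such that, for all large $T$, every algorithm with public outcome feedback has*
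$$\tilde R_T=\Omega\big(T^{(d+1)/(d+2)}\big)$$
*against some distribution of opposing curves.*

With Theorem 1, this determines the minimax regret of every meshed grid up to a logarithmic factor.

*Proof sketch.* We first design curves against which the principal effectively posts $d$ prices and earns the same profit throughout a cube. We then add small ripples of width $O(r)$ to the curves in $I$, each switched on by an independent fair bit.

To plant a good bid, we bias the *parity* of $d+1$ bits, one from each curve. Any $d$ of them remain independent and fair. The bias is therefore invisible unless all $d+1$ prices fall near their ripples at once, which confines the bid to one of about $r^{-d}$ cells. The clearing is nonlinear in the bits, and we show that it turns the bias into a profit of order $r$.

Finally, we translate all curves by a random vector of prices and quantities compatible with the congestion pattern. This limits the information to $O(r^2)$ per round even in the right cell. Finding that cell takes about $r^{-d-2}$ rounds. See Appendices A.4 to A.6.

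### 4.2 Public accepted offers

**Theorem 3.** *Fix a grid positively meshed around $H$ and any $K\ge1$. There are costs such that, for all large $T$, every algorithm with accepted offers feedback has $\tilde R_T=\Omega(T^{1-1/d})$ against some distribution. If $d=1$, the bound improves to $\Omega(T^{2/3})$.*

The last statement applies to one triangle and matches Theorem 1. One loop thus suffices for a single-zone provider to lose the $\sqrt T$ rate that accepted bids give in an isolated auction.

*Proof sketch.* When $h>0$ on $I$, a bid that raises one price in $I$ must lower another. A bid far from the planted cell therefore leaves one of the $d+1$ bits among the rejected offers, and the parity stays hidden.

For $d=1$, we use two opposing blocks. The principal's threshold price is proportional to the difference of their rescaled prices, but only one block is ever accepted. The threshold is therefore never revealed. See Appendices A.6 and A.7.

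## 5 Conclusion

On a meshed grid, the minimax exponent for a provider in $d$ zones is $(d+1)/(d+2)$, whether or not the outcome is published. On positively meshed grids, the exponent still tends to one when accepted offers are published. Publishing rejected offers as well gives $\tilde O(\sqrt T)$ regret.

These results concern the dependence on $T$. The constants may be exponential in $d$, and Algorithm 1 enumerates $B_N$, which is polynomial in $T$ only for fixed $d$ and $K$. The lower bounds use continuous prices and divisible offers, and the rippled curves become finer as $T$ grows. They do not apply to the present FCR limits. We leave open the exact exponent when $d>k$, and the exact exponent under accepted offers when $d\ge2$.

## References

- R. Ai, D. Simchi-Levi, H. Zhong (2026). Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353.
- M.-F. Balcan, A. Blum, J. Hartline, Y. Mansour (2008). Reducing mechanism design to algorithm design via machine learning. *J. Comput. Syst. Sci.* 74.
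- S. Brânzei, M. Derakhshan, N. Golrezaei, Y. Han (2023). Learning and collusion in multi-unit auctions. arXiv:2305.17402.
- W. Cook, A. Gerards, A. Schrijver, É. Tardos (1986). Sensitivity theorems in integer linear programming. *Math. Program.* 34.
- O. Karaca, P. G. Sessa, A. Leidi, M. Kamgarpour (2020). No-regret learning from partially observed data in repeated auctions. arXiv:1912.09905.
- R. Kleinberg, T. Leighton (2003). The value of knowing a demand curve. *FOCS*.
- R. Kleinberg, A. Slivkins, E. Upfal (2008). Multi-armed bandits in metric spaces. *STOC*.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- M. Madani, Z. Ruan, A. Papavasiliou (2026). Models and algorithms for reserve deliverability in cross-zonal balancing capacity markets. arXiv:2609.00439.
- M. Potfer, D. Baudry, H. Richard, V. Perchet, C. Wan (2024). Improved learning rates in multi-unit uniform price auctions. *NeurIPS*. arXiv:2501.10181.
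- M. Potfer, C. Wan, P. Gruet (2026). Learning to bid in FCR markets: a best-of-both-worlds approach. arXiv:2605.31070.
- R. T. Rockafellar (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*.
- A. Tsiatis (1975). A nonidentifiability aspect of the problem of competing risks. *PNAS* 72.
- B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao, M. Jordan (2023). The sample complexity of online contract design. *EC*.

## A Appendix

### A.1 Some properties of the clearing

Let $\mathcal M=\{(p,\mu):p+A^\top\mu\in\mathbb R\mathbf 1\}$. By linear programming duality, (3) holds if and only if there is $\mu$ with $(p,\mu)\in\mathcal M$ and $A_\ell y\in\kappa_\ell\,\partial|\mu_\ell|$ for all $\ell$. Hence (1)–(3) are the optimality conditions for minimizing
$$\Phi_{\mathbf b}(p,\mu)=\sum_s\int_0^{p_s}\beta_s+\sum_{i,l}(p_i-b_{i,l})_++\sum_\ell\kappa_\ell|\mu_\ell|$$
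over $(p,\mu)\in\mathcal M$ with $p\in[0,1]^{\mathcal S}$.

This convex problem is coercive, and $\mathcal M$ meets the interior of its domain at $(\mathbf 1/2,0)$. So clearings exist, and the clearing prices form a compact convex set. As usual for primal and dual optima, the quantities of any clearing also clear with the prices of any other. We call this the *product property*. None of this requires the bids to be sorted.

An *elementary vector* of a subspace is a non-zero vector of minimal support. There are finitely many up to scaling. We use the following theorem of Rockafellar (1969): every vector $w$ of a subspace $\mathcal L$ is a sum of at most $\dim\mathcal L$ elementary vectors $g$ that *conform* to $w$, meaning that $g_e\neq0$ implies $g_ew_e>0$.

**Lemma 1 (Stability of prices).** *There is $C_1$ such that, for all $\boldsymbol\beta$ and $\mathbf b,\mathbf b'\in[0,1]^n$, the selected prices satisfy $\|p-p'\|_\infty\le C_1\|\mathbf b-\mathbf b'\|_\infty$.*

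*Proof.* Let $\varepsilon=\|\mathbf b-\mathbf b'\|_\infty$. Let $C$ be the largest ratio between the absolute values of two non-zero coordinates of an elementary vector of $\mathcal M$, and set $C_1=(m+k)C$. Take minimizers $w=(p,\mu)$ and $w'=(p',\mu')$, and suppose that $\|p-p'\|_\infty>C_1\varepsilon$.

Some term $g$ in a conforming decomposition of $w'-w$ then has a price coordinate exceeding $C\varepsilon$ in absolute value. So $|w'_e-w_e|\ge|g_e|>\varepsilon$ on the support of $g$.

If $a+\varepsilon<a'$, the slope of the zone-$s$ term of $\Phi_{\mathbf b}$ at $a$ is at most that of $\Phi_{\mathbf b'}$ at $a'$. The same holds with $\mathbf b$ and $\mathbf b'$ exchanged. Comparing coordinate by coordinate gives, for small $t>0$,
$$\Phi_{\mathbf b}(w+tg)+\Phi_{\mathbf b'}(w'-tg)\le\Phi_{\mathbf b}(w)+\Phi_{\mathbf b'}(w').$$
Both new points are feasible, so both are minimizers. The price part $g_p$ of $g$ satisfies $g_p\cdot(p'-p)>0$. Hence $\|p+tg_p\|^2+\|p'-tg_p\|^2<\|p\|^2+\|p'\|^2$ for small $t$, which contradicts the selection rule. ∎

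**Lemma 2 (Rounding).** *There is $C_2$ such that, for all costs, all $N$ and all $\mathbf b\in B$, some $\mathbf b'\in B_N$ satisfies $u(\mathbf b',\boldsymbol\beta)\ge u(\mathbf b,\boldsymbol\beta)-C_2/N$ for every $\boldsymbol\beta$.*

*Proof.* Describe the quantities of a clearing by a triple $(a,o,f)$. Here $a_{i,l}\in[0,1]$ is the accepted share of a unit, equal to $1$ if $b_{i,l}<p_i$ and to $0$ if $b_{i,l}>p_i$. Also $o=y-x$ and $f=Ay$. These triples lie in the subspace $\mathcal L$ defined by $\mathbf 1\cdot y=0$ and $f=Ay$, where $y_s=o_s+\sum_la_{s,l}$.

**Step 1 (choice of the bid).** The non-zero $a$-parts $g_a$ of the elementary vectors of $\mathcal L$ define finitely many hyperplanes $g_a^\perp$. These cut $\mathbb R^n$ into open cones. Fix a closed unit cube inside each cone.

Take a cone whose closure contains $\mathbf b-\mathbf c$, and choose $\mathbf b''\in(\mathbb Z/N)^n$ with $N(\mathbf b-\mathbf b'')$ in its cube. Then $\varepsilon:=\|\mathbf b-\mathbf b''\|_\infty=O(1/N)$. Moreover, for every elementary vector $g$,
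$$g_a\cdot(\mathbf b-\mathbf b'')\ge0\quad\Longrightarrow\quad g_a\cdot(\mathbf b-\mathbf c)\ge0.\tag{4}$$
Obtain $\mathbf b'$ by clipping $\mathbf b''$ to $[0,1]$ and sorting within each zone.

**Step 2 (undoing the clipping).** Let $(a,o,f)$ and $(p,\mu)$ describe the outcome of $\mathbf b$, with units filled in order. Then $u(\mathbf b,\boldsymbol\beta)=\sum(p_i-c_{i,l})a_{i,l}$.

Let $(p',\mu')$ belong to the outcome of $\mathbf b'$, and split its allocation among the units consistently with the clipped, unsorted bids. Then set the share to $1$ where $b''_{i,l}<0$ and to $0$ where $b''_{i,l}>1$. This changes shares only at prices $0$ and $1$ respectively, where the infinite ends of $\beta_i[\cdot]$ absorb the change. It cannot increase the profit. We obtain a clearing $(a',o',f')$ for $\mathbf b''$ at prices $p'$, with
$$u(\mathbf b',\boldsymbol\beta)\ge\sum(p'_i-c_{i,l})a'_{i,l}.$$

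**Step 3 (comparison).** Write $\Delta$ for the change from the first clearing to the second, with $\Delta\mathbf b=\mathbf b''-\mathbf b$. Let $g$ be an elementary vector conforming to $\Delta(a,o,f)$. By monotonicity, each of
$$(g_a)_{i,l}(\Delta p_i-\Delta b_{i,l}),\qquad(g_o)_s\Delta p_s,\qquad(g_f)_\ell\Delta\mu_\ell$$
is non-negative. Since $g\in\mathcal L$ and $\Delta(p,\mu)\in\mathcal M$, their total is $-g_a\cdot\Delta\mathbf b$. So (4) applies, and summing over a conforming decomposition gives $(\mathbf b-\mathbf c)\cdot\Delta a\ge0$. By Lemma 1,
$$\begin{aligned}u(\mathbf b',\boldsymbol\beta)&\ge\sum(p'_i-b''_{i,l})_++(\mathbf b''-\mathbf c)\cdot a'\\&\ge\sum(p_i-b_{i,l})_++(\mathbf b-\mathbf c)\cdot a-n(C_1+2)\varepsilon\\&=u(\mathbf b,\boldsymbol\beta)-n(C_1+2)\varepsilon.\qquad∎\end{aligned}$$

**Lemma 3 (Classes of bids).** *Fix $\boldsymbol\beta$, and let $p(\mathbf b)$ be the selected prices. The sets $E(\mathbf b,p(\mathbf b))$ partition $B_N$ into $O(N^\rho)$ classes, and the outcome is constant on each.*

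*Proof.* Let $p=p(\mathbf b)$ and $\mathbf b'\in E(\mathbf b,p)$. The difference $\Phi_{\mathbf b'}-\Phi_{\mathbf b}$ does not depend on $\mu$ and is constant near $p$. By convexity, $p$ is a clearing price for $\mathbf b'$, and the two sets of clearing prices coincide near $p$. A local minimum of the norm on a convex set is global, so $p(\mathbf b')=p$. Conditions (1)–(3) at $p$ are identical for the two bids, so the outcomes agree. It follows that the sets form a partition.

A class is determined by the $2d$ counts $\underline x_i,\bar x_i$ and by the position of $p_H$ relative to the $d(N+1)$ hyperplanes $p_i=j/N$. Since $p$ lies in the span of $\mathbf 1$ and the rows of $A$, the vector $p_H$ lies in a fixed subspace of dimension at most $\rho$. The hyperplanes cut that subspace into $O(N^\rho)$ faces. ∎

### A.2 Proof of Theorem 1

Let $M=O(N^\rho)$ bound the number of classes. By Lemma 3, $\hat L^t$ is conditionally unbiased, and
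$$\mathbb E\sum_{\mathbf b}\pi^t(\mathbf b)\hat L^t(\mathbf b)^2\le\mathbb E\big[1/\pi^t(E^t)\big]\le M.$$
The standard bound for exponential weights with non-negative losses (Lattimore and Szepesvári, 2020, Chapter 11), together with Lemma 2, gives
$$R_T\le2n\Big(\frac{\log|B_N|}{\alpha}+\frac{\alpha MT}{2}\Big)+\frac{C_2T}{N}.$$
Here $\log|B_N|\le n\log(N+1)$. Take $\alpha=\sqrt{2\log|B_N|/(MT)}$ and $N=\lceil(T/\log T)^{1/(\rho+2)}\rceil$. Under full information, use exponential weights with the true losses and $N=T$. ∎

### A.3 Proof of Proposition 1

Let $\hat A$ be $A$ with the row $\mathbf 1$ added.

(a) For almost every $A$, all square minors of $\hat A$ are non-zero. The polyhedron $\mathcal Y$ has dimension $m-1$, and its minimal faces have codimension $\min(k,m-1)\ge d$ in it. It therefore has a face of codimension $d$. The price space of that face is spanned by $d+1$ rows of $\hat A$, so any $d+1$ zones form a basis.

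(b) Let $I$ consist of the zones $i'$ and one further zone outside $H$. The maximal minors of $\hat A$ are rational functions of the susceptances. They are defined whenever the edges of positive susceptance connect the graph.

Keep only a spanning tree of the graph without $H$, together with the edges $ii'$. The flow on $ii'$ is then $y_i$, so the minor on each $H\cup\{s\}$ is $\pm1$. Exchanging the roles of $i$ and $i'$ gives a tree for which the minor on $I$ is $\pm1$. Hence all these minors are non-zero almost everywhere. In that case $\hat A$ has full row rank, and $\{y\in\mathcal Y:Ay=\kappa\}$ is the required face.

(c) The flow on $ii'$ is $(y_i-y_{i'})/3$. On the face $Ay=\kappa$, the price space is given by $p_i+p_{i'}=2p_0$ for all $i\in H$. Take $I=\{0\}\cup\{i':i\in H\}$, with $h_0=1$ and $h_{i'}=2$. ∎

### A.4 Reduction to posted prices

Fix $F$, $I$ and $h$ as in Definition 1, with $h>0$ on $I$ in the positively meshed case. Write $\mathcal P=\mathcal P_F$, and choose $y^\circ$ in the relative interior of $F$.

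The vectors $p$ for which every point of $F$ satisfies (3) form a cone that spans $\mathcal P$ and contains $\mathbb R\mathbf 1$. Choose $p^\circ\in(0,1)^{\mathcal S}$ in its relative interior. We use two standard polyhedral facts:

- For $p\in\mathcal P$ near $p^\circ$, the solutions of (3) are exactly $F$.
- A point $y\in y^\circ+\mathcal P^\perp$ near $y^\circ$ lies in $F$, and it satisfies (3) only if $p\in\mathcal P$.

All our lower bounds use the costs $c_{i,l}=p_i^\circ$.

For $z\in\mathbb R^I$, let $Q(z)$ be the vector of $\mathcal P$ with $Q_s(z)=h_sz_s$ for $s\in I$. Then $Q(\mathbf 1)=h$, and $Q_H:\mathbb R^I\to\mathbb R^H$ is onto with kernel $\mathbb R\mathbf 1$.

Given non-decreasing functions $G_s:\mathbb R\to\mathbb R$, $s\in I$, and $q\in[0,1]^H$, consider the following system in $(z,\gamma)$:
$$Q_H(z)=q,\qquad\gamma_s\in[G_s(z_s-),G_s(z_s+)],\qquad\sum_{s\in I}\gamma_s=0.\tag{5}$$
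Because $\gamma$ is orthogonal to $\ker Q_H$, there is a unique $v\in\mathcal P^\perp$ that vanishes outside $H\cup I$ and has $v_s=\gamma_s/h_s$ on $I$. From $v\cdot Q(z)=0$ we get
$$q\cdot v_H=-\sum_{s\in I}z_s\gamma_s.\tag{6}$$

Let $D:[0,1]\to\mathbb R$ be continuous and non-increasing. Let $\omega=(\zeta,\phi,\xi)\in\mathbb R\times\mathcal P^\perp\times\mathbb R^H$ have norm at most one. For a scale $\eta>0$, define the opposing curves by
$$\beta_s(p)=y_s^\circ+\eta\phi_s+\eta\cdot\begin{cases}h_s^{-1}G_s\big(\frac{p-p_s^\circ}{\eta h_s}-\zeta\big),&s\in I,\\[2pt]-D\big(\frac{p-p_s^\circ}{\eta}\big)-\xi_s,&s\in H,\ p\in[p_s^\circ,p_s^\circ+\eta],\\[2pt]0,&s\notin H\cup I.\end{cases}$$
For $i\in H$, set $\beta_i=y_i^\circ-K-1$ below $p_i^\circ$, and $\beta_i=y_i^\circ+1$ above $p_i^\circ+\eta$.

The *posted prices* of a bid $\mathbf b$ are the numbers $q_i=(b_{i,1}-p_i^\circ)/\eta$, clipped to $[0,1]$.

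**Lemma 4.** *For every $\Lambda$ there is $\eta>0$ with the following property. Suppose that $|D|\le\Lambda$. Let $\mathbf b$ have posted prices $q$, and suppose that (5) has a unique solution, bounded by $\Lambda$, with $X_i:=v_i+D(q_i)+\xi_i>0$ for all $i\in H$. Then the outcome has*
$$p=p^\circ+\eta Q(z+\zeta\mathbf 1),\qquad y=y^\circ+\eta(v+\phi),$$
*and $x$ is determined by $(\mathbf b,p,y,X)$. Moreover $u\le\eta^2q\cdot X$, with equality if $q\in(0,1)^H$.*

*Proof.* Take $\eta$ small enough that the curves are monotone, the two polyhedral facts apply, $p\in(0,1)^{\mathcal S}$, $\|y-y^\circ\|_\infty<1$ and $\eta X_i<1$. Then (3) holds, and (2) holds outside $H$. In a home zone, $p_i=p_i^\circ+\eta q_i$, and (1) and (2) allow exactly the following allocations.

- If $0<q_i<1$, then $x_i=\eta X_i$.
- If $q_i=1$, then $x_i\in[0,\min(\bar x_i,\eta X_i)]$.
- If $q_i=0$, then $x_i\in[\max(\underline x_i,\eta X_i),\bar x_i]$, where $\bar x_i\ge1$.

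So we have a clearing. The profit in zone $i$ is $\eta q_ix_i$. The claims about $x$ and $u$ therefore follow once $p$ and $y$ are shown to be unique.

Choose $x_i=0$ in the second case and $x_i=\bar x_i$ in the third. Let $p'$ be another clearing price. By convexity we may assume that $p'\in(0,1)^{\mathcal S}$. By the product property it clears with $(x,y)$, so $p'\in\mathcal P$.

Also $p'_H=p_H$. In the first case this holds because $0<x_i<1$ forces $p'_i=b_{i,1}$. In the other two, $y_i-x_i$ lies strictly inside a jump of $\beta_i$. Hence $p'=p^\circ+\eta Q(z'+\zeta\mathbf 1)$, where $(z',\gamma)$ solves (5), and so $p'=p$.

Any $y'$ clearing with $p$ lies in $F$, so $y'=y^\circ+\eta(v'+\phi)$ with $v'\in\mathcal P^\perp$. By (2), $v'$ vanishes outside $H\cup I$. The numbers $\gamma'_s=h_sv'_s$, $s\in I$, sum to $h\cdot v'=0$. Thus $(z,\gamma')$ solves (5), and $y'=y$. ∎

For $a>0$, let $D_a(q)=a/q$ on $[1/4,1]$, extended by its tangent to $[0,1/4]$. Then $D_a\ge a$, its slope is at most $-a$, and $qD_a(q)\le a$ with equality on $[1/4,1]$.

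### A.5 Rippled curves

**Base curves.** Choose $z^\circ$ with $Q_H(z^\circ)=\mathbf 1/2$. It is not a multiple of $\mathbf 1$. After adding a suitable multiple of $\mathbf 1$, its coordinates are non-zero and take both signs. Choose $a_s>0$ with $\sum_{s\in I}a_s/z_s^\circ=0$.

Let $g_s(z)=-a_s/z$ for $|z-z_s^\circ|\le|z_s^\circ|/2$, extended to $\mathbb R$ by its tangents. All slopes lie in some interval $[\underline g,\bar g]$ with $\underline g>0$. Moreover,
$$-z\,g_s(z)\le a_s\quad\text{for all }z.\tag{7}$$
On the side of $0$ containing $z_s^\circ$, this follows from the convexity of $1/|z|$. On the other side, the left-hand side is non-positive.

Let $\bar z(q)$ solve (5) for the curves $g_s$. It is unique and continuous in $q$, and $\bar z(\mathbf 1/2)=z^\circ$. Fix a cube $\mathcal Q\subset[1/4,3/4]^H$ centred at $\mathbf 1/2$ on which $|\bar z_s(q)-z_s^\circ|\le|z_s^\circ|/4$ for all $s$.

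**Ripples.** Let $w$ vanish outside $[0,8]$ and interpolate linearly the values
$$0,\ 0,\ 1,\ 1,\ 0,\ -1,\ -1,\ 0,\ 0\qquad\text{at }0,1,\dots,8.$$
It is $1$-Lipschitz and has integral zero. Let $\delta=\underline g/4$. For small $r>0$, put
$$G_s=g_s+e_s,\qquad e_s(z)=\delta r\sum_{j\in\mathbb Z}\sigma_{s,j}\,w\Big(\frac{z-\theta_s}{r}-8j\Big).$$

Under the reference law $\mathbb P_0$, the following are independent:

- the fair bits $\sigma_{s,j}\in\{0,1\}$;
- the phases $\theta_s$, uniform on $[0,8r)$;
- the vector $\omega$, with density $\varphi^2$, where $\varphi$ is a fixed even $C^1$ function supported in the unit ball.

Each $G_s$ is continuous and strictly increasing, and $|e_s|\le\delta r$. So (5) has a unique solution, and it satisfies
$$z=\bar z(q)+\tau\mathbf 1,\qquad|\tau|\le r/4.\tag{8}$$
In particular $z$, $\gamma$ and $v$ are bounded uniformly in $q$ and $r\le1$. Take $D=D_a$, with $a$ large enough that $X>0$ always. Then fix $\eta$ by Lemma 4. Neither $a$ nor $\eta$ depends on $r$.

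Set $V=da+\sum_{s\in I}a_s$ and $S(q)=-\sum_{s\in I}\bar z_s(q)e_s(z_s)$. By (6)–(8),
$$q\cdot X\le V+S(q)+q\cdot\xi+O(r^2).\tag{9}$$
For $q\in\mathcal Q$ and small $r$, the two sides are equal up to $O(r^2)$.

**Lemma 5 (Independent ripples bring no profit).** *For every $q\in[0,1]^H$, $\mathbb E_0S(q)=0$.*

*Proof.* The function $W(t)=\int_{-\infty}^tw$ has compact support. Define
$$\Psi(\theta,\sigma)=\min_{Q_H(z)=q}\ \sum_s\Big[\int_0^{z_s}g_s+\delta r^2\sum_j\sigma_{s,j}W\Big(\frac{z_s-\theta_s}{r}-8j\Big)\Big].$$
The unique minimizer solves (5). By the envelope theorem, $\partial\Psi/\partial\theta_s=-e_s(z_s)$.

Adding $8r$ to $\theta_s$ only shifts the i.i.d. bits, so $\mathbb E_\sigma\Psi$ is $8r$-periodic in $\theta_s$. Integrating its derivative over a period gives $\mathbb E_0e_s(z_s)=0$. ∎

**Planting a parity.** Fix $q^*\in\mathcal Q$ and let $z^*=\bar z(q^*)$. Let $j_s$ be the integer for which
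$$t_s:=(z_s^*-\theta_s)/r-8j_s\in[0,8).$$
The $t_s$ are independent and uniform. Put $\sigma_s^*=\sigma_{s,j_s}$ and $\chi=\prod_{s\in I}(2\sigma_s^*-1)$.

**Lemma 6 (The clearing responds to the parity).** *There is an event $\mathcal E$, depending only on $\theta$, such that $\mathbb E_0[\mathbb 1_{\mathcal E}\,\chi\,S(q^*)]\ge c_1r$. The constant $c_1>0$ does not depend on $q^*$ or $r$.*

*Proof.* Fix a zone $o\in I$ with $z_o^\circ>0$. For $j=0,\dots,d$, let $\tau_j$ be the zero of
$$\Gamma_j(\tau)=\sum_sg_s(z_s^*+\tau)+j\delta r.$$
Then $\tau_0=0$, $\tau_d\ge-r/4$ and $\tau_{j-1}-\tau_j\ge\nu r$, where $\nu=\delta/((d+1)\bar g)\le1/8$.

Let $\mathcal E$ be the event that
$$t_s\in[9/4,\,11/4]\ \text{ for all }s\ne o,\qquad\lambda:=7-t_o-\tau_d/r\in[\nu/2,\,\nu].$$
Its probability is $16^{-d-1}\nu$. On $\mathcal E$, (8) gives $e_s(z_s)=\delta r\sigma_s^*$ for $s\ne o$. With $j=\sum_{s\ne o}\sigma_s^*$, the shift $\tau$ is the unique solution of
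$$\Gamma_j(\tau)+\delta r\,\sigma_o^*\,w(t_o+\tau/r)=0.\tag{10}$$

If $j<d$, then $t_o+\tau_j/r\in[7,8]$, where $w$ vanishes. So $\tau=\tau_j$ and $e_o(z_o)=0$. If $\sigma_o^*=0$, then again $e_o(z_o)=0$.

The remaining case is that all $d+1$ bits equal one. Recall that $w(t)=t-7$ on $[6,7]$. The left side of (10) is negative at $\tau_d$ and positive at $\tau_d+\lambda r$. So $\tau=\tau_d+\lambda'r$ with $0<\lambda'<\lambda$, and
$$\delta r(\lambda-\lambda')=\Gamma_d(\tau)\ge\delta\lambda'r.$$
Hence $\lambda'\le\lambda/2$, and $e_o(z_o)=-\delta r(\lambda-\lambda')\le-\delta\nu r/4$.

On $\mathcal E$, the terms of $S(q^*)$ with $s\ne o$ do not involve $\sigma_o^*$, so they are orthogonal to $\chi$. The term $s=o$ is non-zero only when all bits equal one, and then $\chi=1$. Therefore, on $\mathcal E$,
$$\mathbb E_0[\chi S(q^*)\mid\theta]\ge2^{-d-1}z_o^*\,\delta\nu r/4.$$
Since $z_o^*\ge3z_o^\circ/4$, the lemma follows. ∎

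Let $\mathbb P_{q^*}$ have density $1+\frac12\mathbb 1_{\mathcal E}\chi$ with respect to $\mathbb P_0$. This is a probability law, and under it $\omega$ remains independent of the ripples, with the same distribution. Lemmas 4–6 and (9) give
$$\mathbb E_0\,u(\mathbf b,\boldsymbol\beta)\le\eta^2V+O(r^2)\quad\text{for all }\mathbf b\in B,\tag{11}$$
$$\mathbb E_{q^*}u(\mathbf b^*,\boldsymbol\beta)\ge\eta^2(V+c_1r/2)-O(r^2)\quad\text{if }\mathbf b^*\text{ posts }q^*.\tag{12}$$

**Lemma 7 (Information).** *Consider public outcome feedback, or accepted offers feedback with $h>0$ on $I$. There is $C_3$ such that, for every bid with posted prices $q$:*

*(a) If $\|q-q^*\|_\infty>C_3r$, the feedback has the same law under $\mathbb P_0$ and $\mathbb P_{q^*}$.*

*(b) The Kullback–Leibler divergence of the first law relative to the second is $O(r^2)$ for public outcomes, and at most $\log2$ for accepted offers.*

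*Proof.* (a) Flipping $\sigma_s^*$ preserves $\mathbb P_0$ and $\mathcal E$, and changes the sign of $\chi$. If the flip always leaves the feedback unchanged, the two laws therefore coincide. The flip modifies $G_s$ only within distance $8r$ of $z_s^*$.

By (8) and Lemma 4, the outcome is unchanged if $|\bar z_s(q)-z_s^*|>9r$. If $h_s>0$, the accepted offers of zone $s$ involve $G_s$ only below $z_s$. So they too are unchanged if $\bar z_s(q)<z_s^*-9r$.

In both models, the laws can thus differ only if $\bar z_s(q)-z_s^*\ge-9r$ for all $s\in I$. Since
$$\sum_s\big(g_s(\bar z_s(q))-g_s(z_s^*)\big)=0,$$
this implies $\|\bar z(q)-z^*\|_\infty\le9d\bar gr/\underline g$. Applying $Q_H$ proves (a).

(b) The likelihood ratio of any observation lies in $[1/2,3/2]$, which gives the bound $\log2$.

By Lemma 4, the public outcome of a fixed bid is a function of $Z=(\tau,v,v_H)+\omega$. The vector $(\tau,v,v_H)$ is independent of $\omega$ and lies within $O(r)$ of its value $\bar Z$ without ripples. For any shift $\Delta$,
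$$\|\varphi(\cdot-\Delta)-\varphi\|_2\le\|\Delta\|\,\|\nabla\varphi\|_2.$$
Let $f_0$ and $f_*$ be the densities of $Z$ under the two laws. By convexity of the squared Hellinger distance, both are within Hellinger distance $O(r)$ of the law of $\bar Z+\omega$. Using $f_0\le2f_*$,
$$\mathrm{KL}(f_0\|f_*)\le\int\frac{(f_0-f_*)^2}{f_*}\le(1+\sqrt2)^2\int\big(\sqrt{f_0}-\sqrt{f_*}\big)^2=O(r^2).\qquad∎$$

### A.6 Proof of Theorem 2 and of the first bound of Theorem 3

We use the usual testing argument.

**Lemma 8.** *Let $\mathbb P_0,\dots,\mathbb P_M$ be laws of $\boldsymbol\beta$, with $M\ge4$, and let $U_1,\dots,U_M$ be disjoint sets of bids. Suppose that, for every $j\ge1$:*

- *each bid outside $U_j$ is at least $\Delta$-suboptimal under $\mathbb P_j$, and has the same feedback law under $\mathbb P_0$ and $\mathbb P_j$;*
- *for each bid in $U_j$, the divergence of the feedback law under $\mathbb P_0$ relative to that under $\mathbb P_j$ is at most $M/(8T)$.*

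*Then every algorithm has $\tilde R_T\ge\Delta T/2$ under some $\mathbb P_j$.*

*Proof.* Let $T_j$ count the rounds with $\mathbf b^t\in U_j$. Some $j$ has $\mathbb E_0T_j\le T/M$. By the chain rule, the divergence between the laws of the whole history is at most $1/8$. Pinsker's inequality gives $\mathbb E_jT_j\le T/M+T/4\le T/2$. ∎

Choose $M\ge c_2r^{-d}$ points $q^j\in\mathcal Q$ at pairwise sup-distance greater than $2C_3r$, where $c_2>0$ is a constant. Let $\mathbb P_j=\mathbb P_{q^j}$, and let $U_j$ consist of the bids whose posted prices are within $C_3r$ of $q^j$.

The feedback determines the utility. So Lemma 7(a), (11) and (12) give the first hypothesis of Lemma 8 for small $r$, with $\Delta=\eta^2c_1r/4$.

By Lemma 7(b), the second hypothesis holds with $r=c_3T^{-1/(d+2)}$ for public outcomes, and with $r=c_3T^{-1/d}$ for accepted offers, where $c_3>0$ is a small constant. In both cases $\tilde R_T=\Omega(rT)$. ∎

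### A.7 Proof of Theorem 3 for one home zone

Let $d=1$. Label $I=\{1,2\}$ and rescale $h$ by a positive factor so that $Q_H(z)=z_2-z_1$. Take $\omega=0$. Let $G_s$ equal $-1$ below $\theta_s$ and $2$ from $\theta_s$ on, where $(\theta_1,\theta_2)$ is uniform on $[0,2]^2$ under $\mathbb P_0$.

For each $q$, the system (5) almost surely has a unique solution.

- If $\theta_2-\theta_1>q$, then $z_1=\theta_1$, $z_2<\theta_2$, $\gamma=(1,-1)$ and $v_H=1$.
- If $\theta_2-\theta_1<q$, then $z_2=\theta_2$, $z_1<\theta_1$, $\gamma=(-1,1)$ and $v_H=-1$.

The mean $\bar v(q)=\mathbb E_0v_H=(2-q)^2/4-1$ is $1$-Lipschitz on $[0,1]$. Take $D=D_3-\bar v$, which is decreasing and makes $X>0$. Lemma 4 applies. It gives $\mathbb E_0u\le3\eta^2$ for all bids, with equality when $q\in[1/4,3/4]$.

Since $h>0$ on $I$, the step that is not reached lies among the rejected offers. For a fixed bid, the feedback is therefore a function of $(1,\theta_1)$ in the first case, and of $(2,\theta_2)$ in the second.

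Let $1/r$ be a large integer. Let $\psi$ be $1$-periodic, equal to $1$ on $[0,1/2)$ and to $-1$ on $[1/2,1)$. For each even $j$ with $jr\in[1/4,3/4]$, define $\mathbb P_j$ by multiplying the density by $1+\frac12\psi((\theta_2-\theta_1)/r)$ on the squares
$$[lr,(l+1)r)\times[(l+j)r,(l+j+1)r),\qquad0\le l<1/r.$$
The perturbation integrates to zero on every horizontal and every vertical section of each square. Let $U_j$ be the set of bids with $|q-jr|<r$. These sets are disjoint, and their number $M$ is of order $1/r$.

*Outside $U_j$.* Each square lies on one side of the line $\theta_2-\theta_1=q$, and only one coordinate is observed on that side. The feedback law is therefore unchanged, and the expected utility is at most $3\eta^2$.

*At $q=jr$.* The probability that $\theta_2-\theta_1>q$ increases by
$$\frac1r\cdot\frac{r^2}{8}\int_0^1(1-t)\psi(t)\,dt=\frac r{32}.$$
So the expected utility is at least $\eta^2(3+r/64)$.

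*Inside $U_j$.* Under $\mathbb P_0$, the observations $(1,\theta_1)$ and $(2,\theta_2)$ have densities $(2-\theta_1-q)_+/4$ and $\min(2,2-\theta_2+q)/4$. Under $\mathbb P_j$, these change by at most $r/8$, and only where $\theta_1\le1$ and $\theta_2\le7/4$ respectively. For $r\le1/8$, both densities are at least $1/32$ there under $\mathbb P_0$, and at least $1/64$ under $\mathbb P_j$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is $O(r^2)$.

Lemma 8 applies with $\Delta=\eta^2r/64$ and $1/r=\lceil CT^{1/3}\rceil$, for a large constant $C$. It gives $\tilde R_T=\Omega(T^{2/3})$. ∎
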